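# Maximum Delay of $n$ Cars on Shortest Routes in Road Networks with Spillback

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask in this article whether the total number of cars using a road network suffices to bound the delay of each of them, whatever the network. The traffic follows the min-plus dynamics of road network calculus, with one car per section. Intersections follow arbitrary rules that never keep a car waiting for a free section, and gridlock is assumed not to occur. For $n$ data packets on shortest paths with unlimited buffers, the delay is known to be at most $n-1$ transmission times. We prove that $n$ cars on shortest routes are each delayed by at most $4n^3$ headways. The exponent cannot be lowered: with identical sections, and a free speed that is a multiple of the backward wave speed, we build networks without circuits in which one car loses $n^{3-o(1)}$ headways. We also bound the delay by $n-1$ headways in leveled networks, and by $n(n-1)/2$ headways in networks without circuits where two routes merge at most once. Both bounds are attained.

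**Keywords:** traffic flow theory, maximum travel time, spillback, shortest routes, greedy scheduling.

## Notations

| | |
|---|---|
| $n$ | the total number of cars that use the network. |
| $a_u$ | the free travel time $\Delta x/v$ of section $u$. |
| $b_u$ | the backward wave time $\Delta x/w$ of section $u$. |
| $h$ | the headway $\max_u(a_u+b_u)$. For identical sections, $h=1/q_{max}$. |
| $\mathrm{in}(c,u)$, $\mathrm{out}(c,u)$ | the times at which car $c$ enters and leaves $u$. |
| $s_c(u)$ | the free travel time of $c$ from its origin to the entry of $u$. |
| $\mathrm{dist}(u,u')$ | the least free travel time from the entry of $u$ to the entry of $u'$. |
| $D$ | the delay (total waiting time) of a given car $A$. |

## 1 Introduction

A guarantee on the travel time is most useful when it needs little information. Farhi, Haj-Salem and Lebacque (2013) proposed a bound for a ring road that uses the number of cars and ignores their positions. They suggested that networks could then be handled by analogy with communication networks. Their later work (Farhi, Haj-Salem, & Lebacque, 2014) treats itineraries, given the upstream demand and the downstream supply. Finite buffers in data networks are studied with arrival and service curves in (Farhi & Gaujal, 2010). For packets with unlimited buffers, delay bounds that use only the number of packets are given in (Cidon, Kutten, Mansour, & Peleg, 1995) and (Mansour & Patt-Shamir, 1993).

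We ask here whether the number of cars still bounds the delay on a road network, and how large that delay can be. The packet bounds do not apply, because a stopped car blocks the cars behind it. A driver can therefore be delayed by cars whose routes never meet his own. To our knowledge, no bound depending only on $n$ and $h$ was known for shortest routes in this setting.

In section 2 we recall the road model and the packet bound. In section 3 we write the model on a network, with one car per section, non-idling intersections and no gridlock. We then give a procedure that traces a delay back to its causes. In section 4 we prove the bound $4n^3h$ for shortest routes. We also state a lower bound $n^{3-o(1)}h$, for identical sections with $v/w$ an integer, which is proved in the appendices. In section 5 we give sharp linear and quadratic bounds for two classes of networks.

## 2 Review of the road model and of the packet bound

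The model of (Farhi, Haj-Salem, & Lebacque, 2013) is based on the cell transmission model (Daganzo, 1994). A road is cut into sections of length $\Delta x$, with free speed $v$ and backward wave speed $w$. If section $i$ initially contains $n_i$ cars and $\bar n_i$ free places, the cumulated flows satisfy

$$Q_i(t)=\min\{Q_{i-1}(t-\Delta x/v)+n_{i-1},\;Q_{i+1}(t-\Delta x/w)+\bar n_i\}.\tag{1}$$

We take $\Delta x$ equal to the jam spacing, so that a section contains at most one car. Then (1) says that a car needs the time $\Delta x/v$ to cross a section, and that a section becomes available $\Delta x/w$ after it is vacated.

The following result serves only for comparison.

**Packet bound** (Mansour & Patt-Shamir, 1993). Let $n$ packets follow shortest paths, with arbitrary starting times. Assume that buffers are unlimited, and that each link forwards one packet per step whenever one is waiting. Then every packet waits at most $n-1$ steps.

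## 3 Delay calculus on a network (the model)

A network is a finite directed graph whose vertices are sections, with $a_u,b_u>0$. Each car has a departure time and a route, which is a directed path without repeated sections. The first and last sections of a route, its origin and its destination, are used by that car only. Arcs used by no route are ignored. A route is *shortest* if it minimizes the free travel time between its ends.

A car $c$ *is in* $u$ during $(\mathrm{in}(c,u),\mathrm{out}(c,u)]$, and enters its next section at time $\mathrm{out}(c,u)$. It *holds* $u$ during $(\mathrm{in}(c,u),\mathrm{out}(c,u)+b_u]$. It *waits* for its next section during $(\mathrm{in}(c,u)+a_u,\mathrm{out}(c,u)]$, and we call this interval a *wait*. We assume the following rules.

- (R1) $\mathrm{out}(c,u)\ge \mathrm{in}(c,u)+a_u$, with equality at the destination.
- (R2) A section is never held by two cars at the same time.
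- (R3) Whenever a car waits for a section, another car holds that section.

On a single road these rules give (1). At intersections they allow any order of passage, such as fixed priorities, alternation, or first come first served. Rule (R3) is the non-idling condition, and it excludes red lights in front of a free section.

We assume throughout that there is no gridlock, meaning that every car arrives. This is automatic if the network has no circuit of at most $n$ sections, because the cars that never arrive would have to fill a circuit.

**The marking procedure**

The procedure is in the spirit of the delay sequences of (Aleliunas, 1982) and (Upfal, 1984), and of the time paths of (Mansour & Patt-Shamir, 1993).

Fix a car $A$, departing at time $0$. Let $\xi_c(t)$ be the time that car $c$ has spent driving, as opposed to waiting, up to time $t$. Before its departure time $t_c$, we regard $c$ as driving in its origin, with $\xi_c(t)=t-t_c$.

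A *mark* is a pair $(c,\omega)$ made of a car and a real *offset*. Its *height* at time $t$ is $\xi_c(t)+\omega$. A mark *leads* if no mark is higher.

We start a clock $t$ at the time when $A$ enters its destination, with the single mark $(A,0)$. We repeat two steps until the clock precedes all departures.

1. Run the clock backward until a leading mark is on a waiting car. Let $(z,\omega)$ be the oldest such mark, that is, the one created first. Let $u$ be the section for which $z$ waits, and $c$ the car that holds $u$.
2. Set the clock to $\min\{t,\mathrm{out}(c,u)\}$, so that $c$ is in $u$. Create the mark $(c,\ \omega+s_z(u)-s_c(u))$.

We call this a *push* from $z$ onto $c$, into $u$, at height $\eta=s_z(u)+\omega$. Just after it, the new mark has height in $(\eta,\eta+a_u]$, and all the others have height at most $\eta$. Thus, as long as no mark is erased:

- (P) Successive marks on one car have strictly increasing offsets, and only the newest one can lead.

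In the proof of Theorem 4, we shall erase some marks at instants when their cars change section. The first mark is never erased. The two lemmas below hold with or without such erasures.

**Lemma 1.** All the pushes from one wait are made from the same mark. The total number of pushes is finite.

**Proof.** Consider the wait of $z$ for $u$, which ends at $\theta=\mathrm{in}(z,u)$. Let the first push from it be made from the mark $\mu$, at height $\eta$. While the clock stays in this wait, $\mu$ stays at height $\eta$.

During this period, every push at height $\eta$ is made from $\mu$. Indeed, heights do not increase as the clock runs backward. An older mark that is now waiting at height $\eta$ was therefore already waiting at that height at the first push, and would have been chosen then.

We claim that, during the period, every mark higher than $\eta$ is on a car that leaves its current section before $\theta$. There is no such mark at the first push, and running the clock backward preserves the property. A push is made either from $\mu$ or from a higher mark. In both cases the waiting car enters its next section no later than $\theta$. By (R2), the holder of that section leaves it before $\theta$. This proves the claim.

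Since $z$ leaves its section exactly at $\theta$, no mark higher than $\eta$ is on $z$. Hence all the pushes from this wait are made from $\mu$.

After such a push onto $c$, the new mark stays higher than $\eta$ until the clock reaches $\mathrm{in}(c,u)$. A given wait thus pushes onto a given car at most once, and there are finitely many waits. ∎

**Lemma 2.** If the procedure makes $K$ pushes, then $D\le Kh$.

**Proof.** Let $F$ be the greatest height. Initially $t-F=D$. While the clock runs in step 1, the leading marks are on driving cars, so $t-F$ is constant. An erasure cannot increase $F$. A push into $u$ sets the clock back by at most $b_u$ and increases $F$ by at most $a_u$, so it decreases $t-F$ by at most $h$. At the end, the first mark has height $t$, and so $t-F\le0$. ∎

## 4 Maximum delay on shortest routes

Some condition on the routes is needed. Two routes can cross any number of times, with lengths such that the two cars yield to each other in turn, and the delay is then unbounded for $n=2$.

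**Theorem 1.** Assume (R1)–(R3) and no gridlock. If all $n$ routes are shortest, then the delay of every car is at most $4n^3h$.

**Proof.** Let $n\ge2$, and run the procedure without erasures. Fix a car $E$. We show that fewer than $n(3n+2)$ pushes are made onto $E$. Since $n^2(3n+2)\le4n^3$, the result then follows from Lemma 2.

Let $\ell(u)$ be the distance from the origin of $E$ to $u$. Cut the list of pushes onto $E$ into *blocks* of $3n+2$ consecutive pushes, with a shorter remainder. For a given block, we use the following notations.

- $t_1\ge t_0$ are the clock values just after its first and its last push.
- $e_1$ and $e_0$ are the sections containing $E$ at times $t_1$ and $t_0$.
- $H$ is the set of sections lying on a shortest path from $e_0$ to $e_1$. On $H$ we have $\ell(u)=\ell(e_0)+\mathrm{dist}(e_0,u)$.
- $H_c$ is the set of sections of $H$ that contain $c$ at some time of $[t_0,t_1]$.

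We say that $c$ is *regular* in the block if $s_c-\ell$ is equal to a constant $\kappa_c$ on $H_c$. The car $E$ is regular, with $\kappa_E=0$.

For a regular car, $H_c$ consists of consecutive sections of its route. Indeed, its route from $u\in H_c$ to $u'\in H_c$ has length $\ell(u')-\ell(u)$, so it extends to a shortest path from $e_0$ to $e_1$.

*1. A car is irregular in at most one block.*

Suppose that $c$ is irregular in two blocks. Use primes for the block that is later in physical time, so that $t_1\le t_0'$. Choose $u'\in H'_c$, and let $u$ be any section of $H_c$. There is a shortest path from the origin of $E$ that passes through $e_0,u,e_1,e_0',u',e_1'$ in this order. Hence $\mathrm{dist}(u,u')=\ell(u')-\ell(u)$.

The car $c$ visits $u$ no later than $u'$, and its route is shortest. Therefore

$$s_c(u')-s_c(u)=\ell(u')-\ell(u).$$

So $s_c-\ell$ is constant on $H_c$, a contradiction.

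*2. Every block has an irregular car.*

Suppose that all cars are regular. Consider all the pushes into $H$, onto any car, that come after the first push of the block and no later than its last push. Give to such a push, into $u$ at height $\eta$, the *value* $\eta-\ell(u)$. If it creates the mark $(c,\omega)$, its value is $\omega+\kappa_c$. By (P), the $3n+1$ pushes onto $E$ among them have distinct values.

Call a push *fresh* if it is the first of these pushes to have its value. We show that at most three fresh pushes are made from each car $z$, which gives a contradiction. Let $z$ be in $u^-$, waiting for $u\in H$. There are three cases.

- $u\notin H_z$. Then $z$ is still in $u^-$ at time $t_1$. This concerns one wait of $z$, and so one value, by Lemma 1.
- $u\in H_z$ and $u^-\notin H_z$. Then $u$ is the first section of $H_z$. Again this concerns one wait and one value.
- $u^-,u\in H_z$. A push from the mark $(z,\omega)$ then has value $\omega+\kappa_z$. Consider any push of this kind after the first one. By (P), it uses either the same mark as the first one, or a mark created on $z$ in between. In the latter case, that mark was created by a push into $H_z$, because the sections of $H_z$ are consecutive. In both cases the value has already occurred.

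By parts 1 and 2 there are at most $n-1$ blocks, and hence fewer than $n(3n+2)$ pushes onto $E$. ∎

The bound does not depend on the size of the network, the departure times, or the order of passage at intersections. Its exponent is optimal.

**Theorem 2.** There is an absolute constant $C$ with the following property. Let all sections be identical, with $v/w$ an integer, and let $n\ge2$. Then there are a network without circuits, $n$ cars on shortest routes, and an evolution satisfying (R1)–(R3), in which one car has delay

$$D\ \ge\ n^3e^{-C\sqrt{\ln n}}\;h .$$

The proof is given in Appendices A and B. Its idea is as follows. A platoon of about $n$ cars blocks a side road for about $n$ headways. We make the same platoon do so about $n^2$ times, and spillback carries these stops to $A$. The cars that carry the stops must be reused, and their routes remain shortest because the platoon is itself delayed between two uses. These auxiliary delays are produced by smaller copies of the same construction.

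## 5 Leveled networks and merging routes

We call a network *leveled* if there is a function $\ell$ such that $\ell(u')=\ell(u)+a_u$ for every arc $u\to u'$. Tree-like networks are leveled. So are grids of identical sections in which all streets run east or north. For these networks the linear bound known for packets (Cidon, Kutten, Mansour, & Peleg, 1995) survives spillback.

**Theorem 3.** Assume (R1)–(R3). In a leveled network, $D\le(n-1)h$.

**Proof.** The function $s_c-\ell$ is a constant $\kappa_c$ along the route of $c$. A push from $(z,\omega)$ creates a mark $(c,\omega')$ with $\omega'+\kappa_c=\omega+\kappa_z$. Only one offset is therefore possible for each car. By (P), each car receives at most one mark, and $A$ has one from the start. We conclude by Lemma 2. ∎

The bound is attained when $n$ cars are ready at the same time for a section $u$ with $a_u+b_u=h$.

Two cars *merge* at $u$ if both routes contain $u$ and reach it from different sections. Let $M$ be the number of merges, counted over all sections and all unordered pairs of cars.

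**Theorem 4.** Assume (R1)–(R3) and no gridlock. For arbitrary routes, $D\le2Mh$. If the network has no circuit, then $D\le Mh$.

**Proof.** We run the procedure together with a walk $\pi_0,\pi_1,\ldots$ whose arcs are labeled by cars. Initially the walk is the route of $A$, labeled by $A$. Each mark $(c,\omega)$ will have a *place* $i$, such that $c$ is in $\pi_i$ and

$$s_c(\pi_i)+\omega=a_{\pi_0}+\cdots+a_{\pi_{i-1}} .$$

A leading mark thus has the highest place. Two rules maintain this property.

- At a push from $z$, at place $i$, into $u$, we replace everything after $\pi_i$ by $\pi_{i+1}=u$. We label the new arc by $z$, and give the new mark the place $i+1$.
- When the clock passes $\mathrm{in}(c,\pi_i)$, a mark on $c$ at place $i\ge1$ moves to place $i-1$ if $c$ came from $\pi_{i-1}$. Otherwise it is erased.

Marks at adjacent places are on different cars, and two cars are never in the same section. The marks therefore keep distinct places and keep their order. The first mark is the lowest, so the walk up to its place is still the route of $A$, and it is never erased. All other marks are eventually erased, since $\pi_0$ is the only origin on the walk.

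Suppose that a mark on $c$ is erased at place $i$, and let $z$ be the label of the arc $\pi_{i-1}\to\pi_i$. Then $c$ and $z$ merge at $\pi_i$, and we charge the mark to this merge.

The car $c$ passes this merge before $z$. Indeed, if the label comes from a push, then $z$ was still waiting for $\pi_i$ after $c$ had entered it. If the label is an initial one, then $z=A$, and the first mark is at a lower place while $c$ is in $\pi_i$.

Marks charged to the same merge are therefore on the same car, and are erased at the same instant, at different places that carry the same section. Without circuits there is only one such place. In general, the pushes from the corresponding wait of $z$ all label the same place, by Lemma 1, and the initial labeling adds at most one more. The number of pushes is thus at most $M$ in the first case and $2M$ in the second. We conclude by Lemma 2. ∎

**Corollary 1.** Assume (R1)–(R3). If the network has no circuit and any two cars merge at most once, then $D\le\binom n2h$. This holds in particular for unique shortest routes in a network without circuits.

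**Proof.** We have $M\le\binom n2$. In the particular case, two routes visit their common sections in the same order, and coincide between them by uniqueness. ∎

In the two examples below and in the appendices, the sections are identical, with $a_u=1$ and $b_u=b$ an integer. Thus $h=1+b$.

**Example 1** (Corollary 1 is sharp). Take distinct cars $A=c_0,c_1,\ldots,c_k$ and a path of new sections $u_1,\ldots,u_k$, where $u_i$ is used by $c_{i-1}$ and $c_i$ only. Let $c_i$ enter $u_i$ at time $T+i$, just when $c_{i-1}$ is ready for it. Then $c_k$ does not wait, and by induction $c_i$ waits $(k-i)h$. So $A$ loses $kh$.

By Walecki's theorem (Alspach, 2008), the edges of the complete graph on $n$ vertices split into Hamilton cycles if $n$ is odd, and into Hamilton paths if $n$ is even. Cutting these, we split all the pairs of cars into paths that start at $A$.

We realize these paths as above, at widely separated integer times. Between them, each car follows a road of its own whose length brings it on time. The network has no circuit, any two routes share exactly one section, and $D=\binom n2h$.

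Suppose instead that all $c_i$ with $i\ge1$ enter $u_i$ at time $T$, and that $A$ is ready for $u_1$ at $T+1$. Then two cars never compete for a free section, and $D=\binom n2b$ under *every* non-idling rule. ∎

**Example 2** (a ladder). Car $A$ follows an upper road through sections $u_1,\ldots,u_k$. A platoon of $m=n-1-k$ cars, at headway $h$, follows a lower road through $u'_1,\ldots,u'_k$ and has priority there.

For each $i$, one more car enters $u_i$ just when $A$ is ready for it, takes the arc $u_i\to u_i'$, and exits. We choose the lengths on the lower road so that the platoon reaches $u_i'$ just when this car is ready for it. Then $A$ loses $(m+1)h$ at each $u_i$.

All routes are unique shortest routes, and $k=\lfloor n/2\rfloor$ gives $D=\lfloor n^2/4\rfloor h$. The platoon never meets the route of $A$. ∎

## Conclusion

With shortest routes, non-idling intersections and no gridlock, the number of cars bounds the delay on any road network. Spillback changes the worst case from $n-1$ steps for packets to $n^{3-o(1)}$ headways for cars. It leaves the linear bound unchanged in leveled networks.

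We do not know whether the factor $e^{-C\sqrt{\ln n}}$ in Theorem 2 can be removed. The networks of that theorem have intersections with many approaches and need not be planar. For planar networks of bounded degree, our results place the exponent between $2$ and $3$.

## Appendix A (Construction for Theorem 2)

Fix an integer $d\ge2$, and put

$$p=20^d,\qquad m=p^{d+3},\qquad L=p^d,\qquad \sigma_j=p^jmh\quad(0\le j\le d).$$

We describe only the sections shared by several cars, which we call *nodes*. A car *arrives* at a node when it is ready to enter it. Two successive nodes of a car are either declared adjacent, or joined by a road used by that car alone. The car enters this road without waiting, and the length of the road makes it arrive at the prescribed time. Origins and destinations are attached to the first and last nodes.

Every node $u$ receives an integer *level* $\psi(u)$. The *lag* of a car, on arriving at $u$ or on entering $u$, is the corresponding time minus $\psi(u)$. There are two kinds of cars. An *ordinary* car keeps its lag from its entry into one node to its arrival at the next. The lag of a *connector* may increase between two nodes, but may not decrease.

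**Convoys.** A convoy is a set of $3m$ ordinary cars. It is *at* $y$ if, initially or after its last move (defined below), its present cars had lags $y,y+h,y+2h,\ldots$

Cars leave a convoy in the order of increasing lag, to take part in one link (also defined below). They are then *absent*, and visit no other node until they are taken back. We check in Appendix B that at most $m-2$ cars of a convoy are ever absent.

**Outlets.** An outlet of order $j$, time $T$ and lag $y$ is a node $r$ of level $T-y$ that is held throughout $(T,T+2\sigma_j]$. It comes with a convoy at $y$, called its *reserve*.

**Links.** A link fed by this outlet makes an ordinary car $W$ hold a node $g$, its *gate*, for an integer duration $\sigma$. If $W$ enters $g$ with lag $y_g$, we require

$$2h\le\sigma\le\sigma_j+h,\qquad y_g\le y.\tag{2}$$

An outlet feeds at most $p$ links. For its link number $l=0,1,\ldots$, put

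$$\tau=T+2\sigma_j+lh,\qquad\theta=\tau+3b-\sigma .$$

Take two new nodes $x',x$ and the arcs $g\to x'\to x\to r$. The levels are

$$\psi(g)=\theta-y_g,\qquad\psi(x')=\psi(g)+1,\qquad\psi(x)=\psi(r)-1.$$

The next car $X$ of the reserve leaves it, with some lag $y+kh$, $k<m$. Three cars move as follows.

| Car | enters | and then enters |
|---|---|---|
| $X$ | $x$ at $T+kh-1$, without waiting | $r$ at $\tau$ |
| a connector | $x'$ at $\theta+1$, without waiting | $x$ at $\tau+b$ |
| $W$ | $g$ at $\theta$ | $x'$ at $\tau+2b$ |

The outlet is held from $T$ until $\tau$, counting the cars $X$ of the earlier links. By (2), we have $\theta\ge T+\sigma_j\ge T+kh$. Each of the three cars therefore waits only while its next node is held, and enters it as soon as it is released. The car $W$ holds $g$ during $(\theta,\theta+\sigma]$.

The connector has lag $y_g$ at $x'$, and lag at least $y$ on arriving at $x$. The connector and $X$ finish the link with lags at most $y+3\sigma_j$. The car $W$ finishes with lag $y_g+\sigma-h$.

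**Moves.** The outlet can move another convoy from $y_0$ to $y_1$, provided that

$$\sigma_0\le y_1-y_0\le\sigma_j,\qquad y_1\le y.\tag{3}$$

Absent cars with lags in $[y_1-\sigma_j-h,\ y_1]$ may first be taken back. The car of least lag $y_g$ then leaves the convoy. It is the car $W$ of a link with a new gate and duration $\sigma=y_1-y_g$, and it enters the gate without waiting. Since $y_g\le y_0+(m-2)h$, condition (2) holds.

The other cars arrive at the gate no earlier than $W$. They cross it in order of arrival, at times $\theta+\sigma,\ \theta+\sigma+h,\ldots$, which gives them the lags $y_1,y_1+h,\ldots$ Each of them has arrived by its turn, because $y_1\ge y_0+mh$ and fewer than $m$ cars have left since the last move. The gate is held without interruption, so (R3) holds.

**Machines and trains.** A machine of order $j$ has a reserve, and is said to be at $y$ when its reserve is. Running it at time $T$ produces a new outlet of order $j$, time $T$ and lag $y$. We define machines and trains by a joint induction.

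- A *machine of order $0$* at $y$ has a second convoy at $y$, its *platoon*. In a run, the first $2m$ cars of the platoon cross the outlet at times $T,T+h,\ldots$ They do not wait, and they remain in the platoon.

- A *train of order $j$* consists of machines $\mathcal M_j,\ldots,\mathcal M_0$ of orders $j,\ldots,0$. To run it at time $T$, we run $\mathcal M_j$ at $T$, and we run each $\mathcal M_{i-1}$ a time $8\sigma_i$ after $\mathcal M_i$. The outlet of $\mathcal M_{i-1}$ moves every convoy contained in $\mathcal M_i$, at any depth, to $\sigma_{i-1}$ above its position before the run of $\mathcal M_i$. For $i\ge1$, the machine $\mathcal M_i$ is thus restored to its former layout, shifted by $\sigma_{i-1}$. The train does not move $\mathcal M_0$.

- A *machine of order $j+1$* at $y$ consists of its reserve and ten trains of order $j$. In each train, $\mathcal M_i$ starts at
$$y+2\sigma_{j+1}+5(j-i)\sigma_j.\tag{4}$$
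In a run at time $T$, the first $2p$ cars leave the reserve. Car number $k=0,\ldots,2p-1$ arrives at the new outlet $r$ at time $T+kh$, and enters it at $T+k\sigma_j$. It is the car $W$ of a link with gate $r$ and duration $\sigma_j$. This link is fed by the machine $\mathcal M_j$ of train number $k \bmod 10$, which is run at time $T+(k-1)\sigma_j-3b$. This gives $\theta=T+k\sigma_j$, so $r$ is held throughout $(T,T+2\sigma_{j+1}]$.

**The whole network.** We take one *main train* of order $d$, in which $\mathcal M_i$ starts at $(d-i)(L+3)\sigma_d$. We run it $L$ times, at intervals $10\sigma_d$, and call these runs *rounds*.

The moves made by the main train itself take back all absent cars of lag at most $y_1$. The moves made inside a machine take back none.

The ordinary car $A$ starts with lag $-L\sigma_d$. In each round, it is the car $W$ of a link with a new gate and duration $\sigma_d+h$, fed by the main machine $\mathcal M_d$. Its delay is therefore

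$$D=L\sigma_d=p^{3d+3}h.\tag{5}$$

It remains to choose the connectors. The links of $A$ and the moves of the main train each use a new connector.

Every other link belongs to a run of one machine $P$ of order at least $1$. Either its gate is the outlet of $P$, or it is a move made by one of the ten trains of $P$. In each round, the first $3p$ runs of $P$ use new connectors. In later runs of that round, each link reuses the connector of the corresponding link $3p$ runs earlier.

## Appendix B (Verification of the construction)

**1. Number of convoys.** If a train of order $j$ has $\nu_j$ convoys, then $\nu_0=2$ and $\nu_{j+1}=11\nu_j+1$. Hence $\nu_d\le2\cdot12^d\le p$. There are thus at most $p$ machines, and an outlet feeds at most $p$ links. At most $2p^2$ links belong to one run of a machine.

**2. Lags.** We show by induction that, during a run of a machine of order $j$ at $y$, its convoys stay at positions in $[y,y+3\sigma_j]$. We also show that the connectors of the links belonging to the run have lags in this interval during these links. This is clear for $j=0$.

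In a run of order $j+1$, each train is run $p/5$ times. Each $\mathcal M_i$ is therefore shifted by at most $\sigma_j/5$, and is not shifted if $j=0$. By induction, its convoys stay within $4\sigma_j$ above the position (4). They stay below $\mathcal M_{i-1}$, which gives $y_1\le y$ in (3).

The cars holding the new outlet enter it with lags below $y+2\sigma_{j+1}$, which gives (2) for their links. All the positions and lags concerned lie between $y$ and

$$y+2\sigma_{j+1}+5(j+1)\sigma_j\le y+3\sigma_{j+1}.$$

The moves that follow the run have amplitudes between $\frac45\sigma_j$ and $\sigma_j$, and exactly $\sigma_0$ if $j=0$. They satisfy the first condition of (3).

In the main train, each machine is shifted by at most $L\sigma_d$ in total, so the initial spacing gives $y_1\le y$. The lag of $A$ is never positive, which gives (2) for its links.

Between two successive runs, a machine of order $j\ge1$ is shifted by at least $\sigma_{j-1}$. After $3p$ runs it is shifted by at least $3\sigma_j$. So the lag of a reused connector does not decrease between two uses.

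**3. Absent cars.** In one round, a machine is run at most $p^d$ times, and each run takes at most $3p$ cars from its reserve. A convoy is moved at most $(d+1)p^d$ times, and loses one car in each move. So at most $4p^{d+1}$ cars leave a convoy per round.

Consider a convoy contained in a main machine $\mathcal M_i$ with $i\ge1$. It advances by $\sigma_{i-1}$ per round. The lag of an absent car is at least the position of the convoy at the start of the round, minus $h$. The cars taken back therefore lie in the interval allowed for a move.

A car finishes its link at most $3\sigma_i=3p\,\sigma_{i-1}$ above its convoy, so its absence extends over fewer than $4p$ rounds. At most $16p^{d+2}\le m-2$ cars are thus absent at any time.

The main machine $\mathcal M_0$ is never moved. Its platoon loses no car, and its reserve loses at most $pL\le m-2$ cars in total.

**4. Times.** A run of a machine of order $j$ at time $T$, together with the links and moves fed by its outlet, takes place within $[T-\sigma_j,\ T+6\sigma_j]$. A run of a train of order $j$ takes place within $[T-\sigma_j,\ T+8.5\sigma_j]$. Both statements follow by induction from three estimates.

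- The links and moves fed by an outlet end by $T+2\sigma_j+ph+3b+3mh\le T+6\sigma_j$.
- A run of a train ends by $T+8(\sigma_j+\cdots+\sigma_0)\le T+8.5\sigma_j$.
- The trains of a machine of order $j+1$ are active only between $T-3\sigma_j$ and $T+2\sigma_{j+1}+7\sigma_j$.

The intervals of successive machines of a train are therefore separated by at least $\sigma_0/2$. So are the intervals of successive runs of one train within a run of its machine, and those of successive rounds, since these start $10\sigma_j$ and $10\sigma_d$ apart.

Every car thus meets its successive tasks in increasing order of time, and the connecting roads have positive integer lengths. With Appendix A, this proves (R1)–(R3).

**5. Ordinary routes are shortest.** The length of a route between two successive nodes equals the difference of their levels plus the increase of the lag. Lags never decrease. Hence every path from a node $u$ to a node $u'$ has length at least $\psi(u')-\psi(u)$. Ordinary cars attain this bound.

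**6. Connector routes are shortest.** A connector used once has two adjacent nodes, and there is nothing to prove. For the others, we order the nodes in two steps.

For a main machine $\mathcal M_i$ and a round $k$, let the *stage* $(i,k)$ consist of the nodes created in its run, including its outlet, and the nodes $x$ adjacent to that outlet. Let the stage $(i,k+\frac12)$ consist of the nodes $g$ and $x'$ of the main moves of its convoys in that round. The two nodes of $A$ in round $k$ form the stage $(d+1,k+\frac12)$.

Order the stages by decreasing first index, and then by increasing second index. No route goes to an earlier stage. An absent car that is taken back goes to a strictly later one.

Inside a stage $(i,k)$, order the machines so that each precedes those it contains. In every train, let $\mathcal M_l$ and all that it contains precede $\mathcal M_{l-1}$. Give each machine $Q$ three successive classes of nodes:

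- (i) the gates of the moves of its reserve;
- (ii) the nodes $x'$ and $x$ of the links fed by its outlets;
- (iii) its outlets, and the gates of the moves of its platoon.

Inside the stage, no route goes to an earlier class. Cars that remain in a convoy stay in one class. A car $X$ goes through (i), (ii), (iii) in this order. A car $W$ may pass from (i) to (iii), and ends in class (ii) of a later machine. A connector always serves links fed by the same machine, so it stays in one class (ii).

A path between two nodes of a connector therefore stays in its stage and in its class. Only connectors join two nodes of a class (ii), and each such node belongs to one connector. So the route of the connector is the only path between its first and last nodes.

The same order shows that the network has no circuit. Within one class, each convoy or connector visits its own nodes in chronological order. A stage $(i,k+\frac12)$ contains only arcs $g\to x'$.

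**7. Number of cars.** There are at most $3mp+1$ ordinary cars. There are at most $L(p\cdot3p\cdot2p^2+p+1)$ connectors. The total is at most

$$n_d=11p^{d+4}=11\cdot20^{d(d+4)}.$$

By (5), $D/h=n_d^3/(11^3p^9)$.

For $n\ge n_2$, choose $d$ with $n_d\le n<n_{d+1}=20^{2d+5}n_d$, and put the unused cars on separate roads. Since $d\le\sqrt{\log_{20}n}$, we obtain $D/h\ge n^3e^{-C\sqrt{\ln n}}$ for an absolute constant $C$.

For $2\le n<n_2$, a single merge gives $D=h$, and it suffices to increase $C$. This proves Theorem 2. ∎
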